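# The Gaussian Width of Bags Governs Generalization in Shapelet-based Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization error of convex combinations of shapelet classifiers in Multiple-Instance Learning (MIL). For $m$ bags, margin $\rho$ and feature norm $R$, Suehiro et al. (2020) bounded the generalization gap by $O(R\sqrt{d^*\log|P_S|}/(\rho\sqrt m))$, where $P_S$ is the set of training instances and $d^*$ is a data-dependent VC dimension. We show that the whole numerator can be replaced by the root mean square of the Gaussian widths of the individual bags. The new bound contains no dimension, no count of instances and no logarithmic factor. It is nearly attained for every bag shape: for any set of $k$ points, some contracted copies of its subsets match our complexity bound within a factor $O(\sqrt{\ln\ln\ln k})$. We also derive a faster rate for small empirical margin loss, with a matching lower bound. For time series sampled from Hölder signals, the guarantee depends on neither the series length nor the shapelet length.

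## 1 Introduction

In Multiple-Instance Learning (MIL), which goes back to Dietterich et al. (1997), labels are attached to sets of instances. Such a set is called a bag. It may hold the conformations of a molecule, the patches of an image, or the windows of a time series. From labeled bags $B_1,\dots,B_m$, the learner must predict the label of a new bag.

Given a feature map $\Phi$ and a vector $u$, called a *shapelet*, a bag is commonly scored by its best-matching instance (Andrews et al., 2002):
$$h_u(B)=\max_{x\in B}\langle u,\Phi(x)\rangle. \tag{1}$$
To detect several patterns, one takes a convex combination
$$g(B)=\sum_u w_u h_u(B). \tag{2}$$
Suehiro et al. (2020) gave a boosting algorithm for (2) in which $u$ ranges over the whole unit ball. Their main generalization result (their Theorem 2) says that, if $\|\Phi(x)\|\le R$, then with high probability
$$\mathcal E_D(g)\le \mathcal E_\rho(g)+O\!\left(\frac{R\sqrt{d^*_{\Phi,S}\log|P_S|}}{\rho\sqrt m}\right). \tag{3}$$
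Here $\mathcal E_D$ is the generalization error, $\mathcal E_\rho$ is the empirical margin loss, and $P_S=\bigcup_iB_i$. The number $d^*_{\Phi,S}$ is the VC dimension of linear classifiers on the differences of the training features.

Counting instances is a crude way to measure a bag. Sampling a signal ten times more finely gives ten times as many windows, but hardly changes the learning problem. This paper identifies a geometric quantity that can replace the count.

### 1.1 Our Contributions

Let $(G_x)$ be the centered Gaussian process whose covariance is the kernel. The *Gaussian width* of a bag is $\omega(B)=\mathbb E\max_{x\in B}|G_x|$. It depends only on the Gram matrix of that one bag.

Our main result, Theorem 1, bounds the Rademacher complexity of the classes (1) and (2) by
$$\frac Cm\Big(\sum_{i=1}^m\omega(B_i)^2\Big)^{1/2}$$
for every kernel and every sample. Theorem 2 turns this into a bound whose rate is nearly $1/m$ when the empirical margin loss is small.

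We prove two converses. Theorem 3 shows that the width is the right parameter for every bag shape, up to the square root of a triple logarithm. In particular, no single-scale covering quantity can replace it. Theorem 4 shows that Theorem 2 is optimal up to a constant, jointly in the width, margin, margin loss, confidence and sample size.

The main tool is a sequence of random approximations to a shapelet, built without reference to the bags. It reveals little information, and its errors have a sub-Gaussian square function in every direction.

### 1.2 Comparison to Related Work for MIL

For $R=1$, Sabato and Tishby (2012) bounded the Rademacher complexity of (1) by $O(\log(\sum_i|B_i|)\log m/\sqrt m)$. The same class appears as max pooling in convolutional networks. For bags of size $k$, the covering arguments of Zhang (2002), Ledent et al. (2021) and Vardi et al. (2022) give $O(\log m\sqrt{\log(mk)/m})$. Vardi et al. also show that a logarithmic dependence on $k$ is necessary in the worst case. The vector contraction inequality of Maurer (2016) avoids logarithms in $m$, but gives $O(\sqrt{k/m})$. Theorem 1 implies all these upper bounds.

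A weaker form of Theorem 1, with an extra factor $\log m$, follows routinely from the dual Sudakov inequality and Dudley's integral. Removing that factor is the main difficulty, and it is what allows the lower bounds to match.

### 1.3 Connection to Chaining and Margin Theory

Our proof uses chaining with mutual information, introduced by Asadi et al. (2018). Gaussian observations and posterior distributions also drive the proof of the majorizing measure theorem by Zadik (2026). Seeking two square-summable sequences is in the spirit of the ellipsoid theorem (Talagrand, 2021). Our resampling step is the Gibbs step known as the proximal sampler (Lee et al., 2021).

Bounds of the form in Theorem 2 were proved by Larsen and Schalburg (2025a, 2025b) for halfspaces and for votes over a finite class. They match lower bounds of Grønlund et al. (2020a, 2020b), whose use of undersampled points and random base hypotheses we follow in Theorem 4. For votes over VC classes, see Høgsgaard and Larsen (2025) and Høgsgaard (2026).

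We pass from Theorem 1 to Theorem 2 through partial concept classes (Alon et al., 2021). Related tools are the net theorem of Bourneuf et al. (2025) and the covering and chaining bounds of Alon et al. (2026). This passage is not specific to MIL, and we prove it to keep the paper self-contained. The contribution of Theorem 2 is its complexity parameter.

## 2 Preliminaries

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel with feature map $\Phi:\mathcal X\to\mathbb H$. Bags are finite and nonempty. The sample $S=((B_i,y_i))_{i\le m}$, with $y_i\in\{-1,1\}$, is drawn i.i.d. from a distribution $D$. Let $U$ be the unit ball of $\mathbb H$, and let $H_U=\{h_u:u\in U\}$. Our upper bounds then also hold for every subset of $U$. We write
$$\mathcal E_D(g)=\Pr[\operatorname{sign}g(B)\ne y],\qquad \mathcal E_\rho(g)=\frac{|\{i:y_ig(B_i)<\rho\}|}{m},$$
$$\mathfrak R_S(H)=\frac1m\,\mathbb E\sup_{h\in H}\sum_i\sigma_ih(B_i),$$
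where the $\sigma_i$ are independent uniform signs. Taking the convex hull does not change $\mathfrak R_S$.

The letters $C,c$ denote positive universal constants that may change between occurrences. As usual, suprema over function classes are assumed measurable.

For a finite set $T$ of vectors, let $\gamma$ be a standard Gaussian vector in its span, and put
$$w(T)=\mathbb E\max_{x\in T}\langle\gamma,x\rangle,\qquad \omega(T)=\mathbb E\max_{x\in T}|\langle\gamma,x\rangle|,\qquad \operatorname{rad}(T)=\max_{x\in T}\|x\|.$$
Thus $\omega(B)=\omega(\Phi(B))$. The following estimates are standard:
$$\sqrt{2/\pi}\,\operatorname{rad}(T)\le\omega(T)\le\operatorname{rad}(T)\sqrt{\min\{2\ln(2|T|),\ \dim\operatorname{span}T\}}, \tag{4}$$
$$w(T)\le\omega(T)\le\operatorname{rad}(T)+2w(T). \tag{5}$$

We use two forms of Talagrand's majorizing measure theorem.

**Fact 1** (sub-Gaussian comparison; Talagrand, 2021, Chapter 2; Vershynin, 2018, Theorems 8.5.5 and 8.6.1). *Let $T$ be a finite set of vectors containing $0$. Let $(X_x)_{x\in T}$ be random variables with $X_0=0$ and $\Pr[|X_x-X_{x'}|>\sqrt p\,\|x-x'\|]\le2e^{-p}$ for all $x,x'\in T$ and $p\ge1$. Then $\mathbb E\max_xX_x^2\le Cw(T)^2$.*

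**Fact 2** (separated trees; Talagrand, 2021, Section 3.1). *For every finite set $T$ of at least two vectors, there is a rooted tree whose leaves are points of $T$, with the following properties. Each internal node $v$ has $n_v\ge2$ children and a scale $s_v>0$. Leaves below different children of $v$ are at distance at least $s_v$. An internal child $v'$ of $v$ has $s_{v'}\le s_v/4$. Along every path from the root to a leaf, $\sum_vs_v\sqrt{\ln n_v}\ge c\,w(T)$.*

## 3 Generalization Bound of the Hypothesis Class

Let $\bar\omega_S=(\frac1m\sum_i\omega(B_i)^2)^{1/2}$.

**Theorem 1.** *For every kernel and every sample,*
$$\mathfrak R_S(H_U)\le \frac{C\,\bar\omega_S}{\sqrt m}.$$
*Consequently, for fixed $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $g\in\operatorname{conv}(H_U)$ satisfies*
$$\mathcal E_D(g)\le\mathcal E_\rho(g)+\frac{C\,\bar\omega_S}{\rho\sqrt m}+3\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

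The proof is in Appendix A. To state the faster rate, define for $\tau\in[0,1]$, $1\le d\le m$ and $t>0$
$$\Delta(\tau,d,t)=\sqrt{\frac{\tau\,(d\ln(e/\tau)+t)}{m}}+\frac{d\ln(em/d)+t}{m},$$
where the first term is $0$ at $\tau=0$. This function is nondecreasing in each argument.

**Theorem 2.** *For every kernel, every $D$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $g\in\operatorname{conv}(H_U)$ and all $\rho,W>0$ with $\kappa:=\max\{1,W^2/\rho^2\}\le m$,*
$$\mathcal E_D(g)\le\tau+C\,\Delta\big(\tau,\kappa,\ln(e/\delta)\big),$$
*where $\tau$ is the fraction of indices $i$ such that $y_ig(B_i)<\rho$ or $\omega(B_i)>W$.*

The proof is in Appendix B. The choice $W=\max_i\omega(B_i)$ gives $\tau=\mathcal E_\rho(g)$. A smaller $W$ treats unusually wide bags as margin errors.

**Comparison with the existing bounds.** Linearly independent feature differences can be shattered, so the training features span at most $d^*_{\Phi,S}+1$ dimensions. By (4),
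$$\bar\omega_S^2\le R^2\min\Big\{d^*_{\Phi,S}+1,\ \frac2m\sum_i\ln(2|B_i|)\Big\}.$$
Even this crude estimate replaces the product in (3) by a minimum.

The width can be far smaller than both terms. Suppose each $\Phi(B_i)$ is a rotated copy of $\{e_j/\sqrt{\ln(ej)}:j\le k\}$, where the $e_j$ are orthonormal. These bags have size $k$, rank $k$ and radius $1$. A union bound shows that their width is $O(1)$, so Theorem 1 gives $O(m^{-1/2})$ for every $k$. Bounds based on size, rank and radius become vacuous as $k$ grows. Replacing the bags by $\epsilon$-nets does not recover our rate either. For large $k$ these nets have log-cardinality of order $\epsilon^{-2}$, and the resulting expression $\epsilon+\epsilon^{-1}m^{-1/2}$ is at least $m^{-1/4}$.

## 4 Lower Bounds

In this section the kernel is linear on $\ell_2$. We say that a bag $B$ is *dominated* by a finite set $T$ if $B$ is a 1-Lipschitz image of a subset of $T$ and $\operatorname{rad}(B)\le\operatorname{rad}(T)$. Let $\mathfrak R_m(T)$ be the supremum of $\mathfrak R_S(H_U)$ over samples of $m$ bags dominated by $T$.

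**Theorem 3.** *Let $k\ge100$ and $m\ge(\log_2k)^2$. Every nonempty set $T$ of at most $k$ vectors satisfies*
$$\frac{c\,\omega(T)}{\sqrt{m\,\ln\ln\ln k}}\le\mathfrak R_m(T)\le\frac{C\,\omega(T)}{\sqrt m}.$$

The proof, in Appendix C, uses the local decodability of Reed–Muller codes.

As an example, take disjoint subsets $T_n$ of an orthonormal basis with $|T_n|=2^{2^n}$, and let $T$ be the Minkowski sum $\sum_{n=1}^N2^{-n/2}T_n$. Then $\omega(T)\asymp N\asymp\ln\ln|T|$. Truncating the sum shows that the covering numbers satisfy $\sup_\epsilon\epsilon\sqrt{\ln\mathcal N(T,\epsilon)}=O(1)$, and also $\operatorname{rad}(T)\le 1$. Dominated bags inherit both properties. Theorem 3 therefore shows that Theorem 1 becomes false if the width is replaced by the radius plus this single-scale quantity.

**Theorem 4.** *There is a universal $c_0>0$ with the following property. Let $0<\rho\le R/16$, let $k$ be a positive integer with $k=1$ or $k\ge\ln^2m$, and put $\kappa=R^2\ln(2k)/\rho^2$. Suppose that $0\le\tau\le c_0$, $0<\delta\le c_0$ and $\kappa+\ln(1/\delta)\le c_0m$. Then there is a distribution on labeled bags of at most $k$ vectors, each of norm at most $R$, such that with probability at least $\delta$ some $g\in\operatorname{conv}(H_U)$ has*
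$$\mathcal E_\rho(g)\le\tau\quad\text{and}\quad\mathcal E_D(g)\ge\tau+c_0\,\Delta\big(\tau,\kappa,\ln(e/\delta)\big).$$

The proof is in Appendix D. By (4), this matches Theorem 2 with $W=R\sqrt{2\ln(2k)}$.

## 5 Shapelet Learning by MIL

In Shapelet Learning, a series $(a[1],\dots,a[L])$ is represented by the bag of its windows $x_j=(a[j],\dots,a[j+\ell-1])$. Consider the Gaussian kernel $K(x,x')=\exp(-\|x-x'\|^2/(\ell s^2))$, which Suehiro et al. (2020) use in their experiments. Distinct windows have linearly independent features. Hence $d^*_{\Phi,S}\ge|P_S|-1$ for the unit ball $U$, and (3) is uninformative once $|P_S|>m$.

**Corollary 5.** *Suppose that every training series satisfies $|a[i]-a[j]|\le M(|i-j|/L)^\alpha$, where $M>0$ and $0<\alpha\le1$. Then every training bag has*
$$\omega(B_i)^2\le C\alpha^{-1}\ln(2+M/s).$$
*In particular, Theorems 1 and 2 give bounds independent of $L$ and $\ell$.*

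*Proof.* We have $\|\Phi(x_i)-\Phi(x_j)\|^2=2-2K(x_i,x_j)\le2(M/s)^2(|i-j|/L)^{2\alpha}$. So the features of a bag have an $\epsilon$-net of size at most $1+(\sqrt2M/(s\epsilon))^{1/\alpha}$. Dudley's entropy integral and (5) give
$$\omega(B_i)\le1+C\int_0^2\sqrt{\alpha^{-1}\ln\big(1+\sqrt2M/(s\epsilon)\big)}\,d\epsilon\le C\sqrt{\alpha^{-1}\ln(2+M/s)}.\qquad\blacksquare$$

## 6 Conclusion and Future Work

We bounded the generalization error of shapelet-based classifiers in terms of the Gaussian widths of the bags. The bound is optimal in the worst case, and the underlying complexity estimate is nearly optimal for every bag shape.

Two gaps remain. We do not know whether the factor $\sqrt{\ln\ln\ln k}$ in Theorem 3 can be removed. Also, Theorem 4 does not cover $1<k<\ln^2m$, where the case $k=1$ determines $\kappa$ only up to a factor $O(\ln\ln m)$. Finally, our constants are large, and numerical use of the bounds would require reducing them.

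## Appendix A. Proof of Theorem 1

We identify the span of the training features with $\mathbb R^n$. Let $u$ be a random vector taking finitely many values in its unit ball. Put
$$\Sigma=\mathbb E\,uu^\top,\qquad t_j=2^j,\qquad M_j=t_j\mathrm{Id}+t_j^2\Sigma.$$
Note that $\operatorname{tr}\Sigma\le1$. We write $I(\cdot\,;\cdot)$ for mutual information in nats.

**Definition 1** (the approximations $v_j$). Suppose that $V_{j-1}=(v_1,\dots,v_{j-1})$ has been constructed, with $V_0$ empty. Let $\mu$ be the conditional law of $u$ given $V_{j-1}$. Let $\mu(\cdot\mid y)$ be the posterior for the prior $\mu$ and an observation $y$ with additive noise $N(0,M_j^{-1})$. Using fresh randomness at each step, generate
$$Y\sim N(u,M_j^{-1}),\qquad u'\sim\mu(\cdot\mid Y),\qquad Y'\sim N(u',M_j^{-1}),\qquad v_j\sim\mu(\cdot\mid Y').$$

Condition on $V_{j-1}$. The pairs $(u,Y)$, $(u',Y)$, $(u',Y')$ and $(v_j,Y')$ have the same law. Given also $u'$, the pairs $(Y,u)$ and $(Y',v_j)$ are i.i.d. This yields two properties, both conditional on $V_{j-1}$.

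- **(P1)** The pair $(u,v_j)$ is exchangeable. In particular, $v_j$ has the law of $u$.
- **(P2)** The vector $u-v_j=(u-Y)+(Y-u')+(u'-Y')+(Y'-v_j)$ is a sum of four possibly dependent vectors, each with law $N(0,M_j^{-1})$.

By (P2), $\mathbb E\|u-v_j\|^2\le16n/t_j$. So $v_j\to u$ almost surely and in $L^2$.

The reason for resampling twice is that the information costs then telescope.

**Lemma 1.** $\sum_{j\ge1}I(u;V_j)/t_j\le C$.

*Proof.* For a positive semidefinite matrix $M$, let $J_j(M)=I(u;M^{1/2}u+\gamma\mid V_j)$, where $\gamma$ is an independent standard Gaussian vector. By sufficiency, two observations with independent noises and precisions $M,M'$ carry the same information as one with precision $M+M'$. Hence
$$J_j(M)\le J_j(M+M')\le J_j(M)+J_j(M').$$
Conditioning reduces the entropy of the observation and leaves that of the noise unchanged. Together with the Gaussian maximum entropy bound, this gives
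$$J_j(M)\le J_{j-1}(M)\le\tfrac12\ln\det(\mathrm{Id}+M^{1/2}\Sigma M^{1/2}).$$

Let $\iota_j=I(u;v_j\mid V_{j-1})$. We use data processing, and then the independence of $Y$ and $Y'$ given $(u',V_{j-1})$:
$$\begin{aligned}\iota_j&\le I(Y;Y'\mid V_{j-1})=2J_{j-1}(M_j)-J_{j-1}(2M_j)\\&\le2J_{j-1}(t_j\mathrm{Id})-J_j(t_{j+1}\mathrm{Id})+\ln\det(\mathrm{Id}+t_j^2\Sigma^2).\end{aligned}$$
Put $b_j=2J_{j-1}(t_j\mathrm{Id})/t_j\ge0$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma$. Then
$$\frac{\iota_j}{t_j}\le b_j-b_{j+1}+\sum_a\frac{\ln(1+t_j^2\lambda_a^2)}{t_j}.$$
We have $b_1\le\operatorname{tr}\Sigma\le1$. Since $\ln(1+s^2)/s\le C\min\{s,s^{-1/2}\}$, we also have $\sum_jt_j^{-1}\ln(1+t_j^2\lambda^2)\le C\lambda$. Thus $\sum_j\iota_j/t_j\le C$. Finally, $I(u;V_j)=\sum_{l\le j}\iota_l$, so $\sum_jI(u;V_j)/t_j=2\sum_l\iota_l/t_l$. ∎

**Lemma 2.** *Let $Q(x)=\big(\sum_{j\ge1}t_j\langle x,u-v_j\rangle^2\big)^{1/2}$. For all $x\in\mathbb R^n$ and $p\ge1$,*
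$$\Pr[Q(x)>C\sqrt p\,\|x\|]\le2e^{-p}.$$

*Proof.* Assume $\|x\|=1$, and let $d_j=v_{j+1}-v_j$. Since $u-v_j=\sum_{r\ge0}d_{j+r}$, Minkowski's inequality gives
$$Q(x)\le\sum_{r\ge0}2^{-r/2}\Big(\sum_{j\ge1}t_{j+r}\langle x,d_{j+r}\rangle^2\Big)^{1/2}\le4\Big(\sum_{j\ge1}t_j\langle x,d_j\rangle^2\Big)^{1/2}. \tag{6}$$
Let $x[a]$ denote the coordinates of $x$ in an eigenbasis of $\Sigma$. Split $x=x_j'+x_j''$, where $x_j'$ keeps the coordinates with $t_j\lambda_a>e^{-p}$.

*Small eigenvalues.* Both $v_j$ and $v_{j+1}$ have second moment matrix $\Sigma$. Therefore
$$\mathbb E\sum_jt_j\langle x_j'',d_j\rangle^2\le4\sum_ax[a]^2\sum_{j:\,t_j\lambda_a\le e^{-p}}t_j\lambda_a\le8e^{-p}.$$
So $\sum_jt_j\langle x_j'',d_j\rangle^2$ exceeds $8$ with probability at most $e^{-p}$.

*Remaining eigenvalues.* Put $\xi_j=\sqrt{t_j}\langle x_j',d_j\rangle$ and
$$q_j=t_j\langle x_j',M_j^{-1}x_j'\rangle=\sum_{a:\,t_j\lambda_a>e^{-p}}\frac{x[a]^2}{1+t_j\lambda_a}\le1.$$
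For each $a$, at most $1+p/\ln2$ indices $j$ satisfy $e^{-p}<t_j\lambda_a\le1$. The indices with $t_j\lambda_a>1$ contribute at most $2x[a]^2$ in total. Hence $\sum_jq_j\le5p$.

Apply (P2) at levels $j$ and $j+1$, and note that $M_{j+1}\succeq M_j$. Given $V_{j-1}$, the variable $\xi_j$ is then a sum of eight centered Gaussian variables $\zeta_1,\dots,\zeta_8$, each of variance at most $q_j$. By convexity, $e^{\xi_j^2/256}\le\frac18\sum_le^{\zeta_l^2/4}$. It follows that
$$\mathbb E[e^{\xi_j^2/256}\mid V_{j-1}]\le(1-q_j/2)^{-1/2}\le e^{q_j/2}.$$
The variables $\xi_{j-2},\xi_{j-4},\dots$ are functions of $V_{j-1}$. We can therefore iterate this inequality over the odd indices, and separately over the even indices. Cauchy–Schwarz then gives
$$\mathbb E\exp\Big(\sum_j\xi_j^2/512\Big)\le\exp\Big(\sum_jq_j/4\Big)\le e^{2p}.$$
So $\sum_j\xi_j^2$ exceeds $1536p$ with probability at most $e^{-p}$. Substituting both estimates in (6) proves the lemma. ∎

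*Proof of Theorem 1.* Write $h(v)=(h_v(B_i))_{i\le m}$. For each sign vector $\sigma$, choose a maximizer $u=u(\sigma)$ of $\langle\sigma,h(u)\rangle$ in the unit ball. Apply Definition 1 to this $u$, and set $v_0=0$ and $t_0=1$.

The function $Q$ is almost surely a finite seminorm, so $|Q(x)-Q(x')|\le Q(x-x')$. Lemma 2 and Fact 1, applied to $\Phi(B_i)\cup\{0\}$, yield
$$\mathbb E\max_{x\in\Phi(B_i)}Q(x)^2\le C\omega(B_i)^2.$$
Let $x_i(u)\in\Phi(B_i)$ attain $h_u(B_i)$. Then $h_u(B_i)-h_{v_j}(B_i)\le\langle x_i(u),u-v_j\rangle$. By (P1), the left side has a symmetric distribution, so its second moment is twice that of its positive part. This lets us use the same instance $x_i(u)$ at all levels:
$$\sum_{j\ge1}t_j\,\mathbb E\big(h_u(B_i)-h_{v_j}(B_i)\big)^2\le2\,\mathbb E\,Q(x_i(u))^2\le C\omega(B_i)^2.$$
By (4), the term with $j=0$ is also at most $C\omega(B_i)^2$. Summing over $i$ and using the triangle inequality, we obtain
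$$\sum_{j\ge1}t_j\,\mathbb E\|h(v_j)-h(v_{j-1})\|^2\le Cm\bar\omega_S^2. \tag{7}$$

Next, Pinsker's inequality, independence of the signs and data processing give
$$\mathbb E\big\|\mathbb E[\sigma\mid V_j]\big\|^2\le2\sum_iI(\sigma_i;V_j)\le2I(\sigma;V_j)\le2I(u;V_j).$$
Since $h(v_0)=0$ and $h(v_j)\to h(u)$ in $L^2$,
$$\begin{aligned}m\,\mathfrak R_S(H_U)&=\sum_{j\ge1}\mathbb E\big\langle\mathbb E[\sigma\mid V_j],\,h(v_j)-h(v_{j-1})\big\rangle\\&\le\Big(\sum_j\frac{2I(u;V_j)}{t_j}\Big)^{1/2}\Big(\sum_jt_j\,\mathbb E\|h(v_j)-h(v_{j-1})\|^2\Big)^{1/2}.\end{aligned}$$
By Lemma 1 and (7), this is at most $C\sqrt m\,\bar\omega_S$.

The second assertion follows from Corollary 6.1 of Mohri et al. (2012). It states that, with probability at least $1-\delta$, every $g\in\operatorname{conv}(H)$ satisfies $\mathcal E_D(g)\le\mathcal E_\rho(g)+\frac2\rho\mathfrak R_S(H)+3\sqrt{\ln(2/\delta)/(2m)}$. ∎

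## Appendix B. Proof of Theorem 2

**Definition 2** (brackets). A bracket, or partial concept, is a pair of sets $A\subseteq A'$. It *realizes* $b\in\{0,1\}^n$ on $z_1,\dots,z_n$ if $z_i\in A$ whenever $b_i=1$, and $z_i\notin A'$ whenever $b_i=0$. The *dimension* of a family of brackets is the largest $n$ such that it realizes all $2^n$ patterns on some $n$ points.

In Lemmas 3–6, all families have dimension at most $d$, an integer with $1\le d\le m$. By Sauer's lemma, for $n\ge d$ such a family realizes at most $(en/d)^d$ patterns on $n$ or fewer points. Let $P_m$ be the empirical measure of i.i.d. points $z_1,\dots,z_m$ with law $P$. For $t>0$, put
$$\eta(s)=\frac{d\ln(e/s)+t}{m},\qquad\eta=\eta(d/m).$$

**Lemma 3.** *With probability at least $1-e^{-t}$, every bracket in the family satisfies*
$$P(A)-P_m(A')\le C\Big(\sqrt{P(A)(1-P(A))\,\eta}+\eta\Big).$$

*Proof.* Fix $\alpha\in(0,1/2]$, and let $z_1',\dots,z_m'$ be an independent sample. For $E\subseteq[m]$ and $b\in\{0,1\}^E$, define $z^b_i=z_i'$ if $b_i=1$, and $z^b_i=z_i$ if $b_i=0$. Expanding the product gives
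$$\prod_i\big(1-\alpha+\alpha\mathbf 1[z_i\notin A']+\alpha\mathbf 1[z_i'\in A]\big)=\sum_E\alpha^{|E|}(1-\alpha)^{m-|E|}\sum_{b\in\{0,1\}^E}\mathbf 1[(A,A')\text{ realizes }b\text{ on }z^b].$$
Bound the last indicator by the indicator that some bracket realizes $b$ on $z^b$. For each fixed $b$, the points $z^b$ are i.i.d. The resulting inner sum thus has the same expectation as the number of patterns realized on $|E|$ i.i.d. points. Integrating first over $z'$, we get
$$\mathbb E\sup_{(A,A')}\prod_i\big(1+\alpha(P(A)-\mathbf 1_{A'}(z_i))\big)\le(em/d)^d.$$
There are at most $em/d$ values $\alpha=2^{-j}$ in $[\frac14\sqrt{d/m},\frac12]$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ the logarithm of the product is at most $2m\eta$ for all these values and all brackets.

Let $a=P(A)$, $v=a(1-a)$ and $x=a-P_m(A')$. We may assume $x\ge0$. Then
$$\frac1m\sum_i(a-\mathbf 1_{A'}(z_i))^2=v+(2a-1)x\le v+x.$$
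Since $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$, we obtain $\alpha x-\alpha^2(v+x)\le2\eta$. Hence $x\le2\alpha v+4\eta/\alpha$. Choose the largest dyadic $\alpha\le\min\{1/2,\sqrt{\eta/v}\}$. It lies in the allowed range because $\eta\ge d/m$. ∎

The next lemma adapts the sampling argument of Dudley (1978).

**Lemma 4.** *Let $0<\epsilon\le1$. Suppose that $N$ brackets of the family satisfy $P(A_r'\setminus A_r)\le\epsilon/8$, and $P(A_r\triangle A_s)>\epsilon$ for $r\ne s$. Then $\ln N\le Cd\ln(e/\epsilon)$.*

*Proof.* Assume $\ln N\ge d$, and draw $n=\lceil\ln N/\epsilon\rceil\le2\ln N/\epsilon$ points. Let $X$ count the brackets for which no point falls in $A_r'\setminus A_r$. Each of these realizes exactly one pattern. Let $X_2$ count the ordered pairs of them, including equal pairs, that realize the same pattern. Then
$$\mathbb EX\ge Ne^{-n\epsilon/7}\ge N^{5/7},\qquad\mathbb EX_2\le N+N^2e^{-n\epsilon}\le2N.$$
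Cauchy–Schwarz gives $X^2\le(en/d)^dX_2$, so $N^{3/7}\le2(en/d)^d$. With $y=\ln N/d$, this implies $\frac37y\le\ln(4e/\epsilon)+\ln y$. The claim follows because $\ln y\le y/e$ and $1/e<3/7$. ∎

**Lemma 5.** *Let $\eta\le p\le\beta\le1$. Suppose that all brackets satisfy $P(A)\le\beta$ and $P(A'\setminus A)\le p$. With probability at least $1-2e^{-t}$, they all satisfy*
$$P(A)-P_m(A')\le C\big(\sqrt{\beta\,\eta(\beta)}+\sqrt{p\eta}\big).$$

*Proof.* If $\beta<16p$, Lemma 3 suffices. Otherwise let $\epsilon_j=2^{-j}\beta$, and let $J\ge1$ be the largest index with $\epsilon_J\ge8p$. For $1\le j\le J$, take a maximal family $\mathcal A_j$ of inner sets $A$ whose pairwise distances $P(\cdot\triangle\cdot)$ exceed $\epsilon_j$. Lemma 4 gives $\ln|\mathcal A_j|\le Cd\ln(e/\epsilon_j)$. Put $\mathcal A_0=\{\emptyset\}$. Assign to each $A\in\mathcal A_j$ a parent $A^-\in\mathcal A_{j-1}$ at distance at most $2\epsilon_j$.

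By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
$$(P-P_m)(\mathbf 1_A-\mathbf 1_{A^-})\le C\Big(\sqrt{\epsilon_j\eta(\epsilon_j)}+\eta(\epsilon_j)\Big)\qquad(1\le j\le J,\ A\in\mathcal A_j).$$
Here the union over $j$ costs $j\ln2\le\ln(e/\epsilon_j)$. We have $\eta(\epsilon_j)\le\eta\le\epsilon_j$ and $\eta(\epsilon_j)\le(1+j)\eta(\beta)$. Summing along the parents gives
$$(P-P_m)(F)\le C\sqrt{\beta\eta(\beta)}\qquad(F\in\mathcal A_J). \tag{8}$$

For each $F\in\mathcal A_J$, consider the two families
$$\{(A\setminus F,\ A'\setminus F)\}\quad\text{and}\quad\{(A\cup F^c,\ A'\cup F^c)\}.$$
Points shattered by the first lie outside $F$, and points shattered by the second lie inside $F$. The brackets are unchanged there, so both families have dimension at most $d$. Apply Lemma 3 to all these families with $t+\ln(2|\mathcal A_J|)\le Cm\eta$ in place of $t$. The total failure probability is at most $e^{-t}$.

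Given $(A,A')$, choose $F\in\mathcal A_J$ with $P(A\triangle F)\le\epsilon_J<16p$. Both $P(A\setminus F)$ and $1-P(A\cup F^c)$ are at most $16p$. So each of the two derived brackets has deviation at most $C\sqrt{p\eta}$. These deviations add up to $P(A)-P_m(A')-(P-P_m)(F)$. Now use (8). ∎

**Lemma 6.** *Let $\mathcal F$ be a class of real functions and let $\theta>0$. Suppose that the families*
$$\mathcal C_1=\{(\{f\le0\},\{f<\theta/2\}):f\in\mathcal F\},\qquad\mathcal C_2=\{(\{f\le\theta/2\},\{f<\theta\}):f\in\mathcal F\}$$
*have dimension at most $d$. With probability at least $1-5e^{-t}$, every $f\in\mathcal F$ satisfies $P(f\le0)\le\tau+C\Delta(\tau,d,t)$, where $\tau=P_m(f<\theta)$.*

*Proof.* Apply Lemma 3 to $\mathcal C_2$ and solve the resulting quadratic inequality. For a universal $C_1\ge1$, this gives
$$P(f\le\theta/2)\le\tau+C_1(\sqrt{\tau\eta}+\eta). \tag{9}$$
For each $\beta=2^{-r}\in[4C_1^2\eta,1]$, put $p_\beta=2C_1\sqrt{\beta\eta}\in[2\eta,\beta]$. Apply Lemma 5 to the brackets of $\mathcal C_1$ with $P(A)\le\beta$ and $P(A'\setminus A)\le p_\beta$, using $t+\ln(1/\beta)$ in place of $t$. This substitution at most doubles $\eta$ and $\eta(\beta)$. The total failure probability, including that of (9), is at most $5e^{-t}$.

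If $\tau\le4C_1^2\eta$, then (9) proves the claim. If $P(f\le0)\le\tau$, there is nothing to prove. In the remaining case, (9) gives
$$\tau<P(f\le0)\le2\tau,\qquad P(0<f<\theta/2)\le2C_1\sqrt{\tau\eta}.$$
Choose a dyadic $\beta$ with $\beta/2<P(f\le0)\le\beta$. Then $\tau<\beta<4\tau$, and the bracket of $f$ belongs to the subfamily for $\beta$. Thus
$$P(f\le0)-\tau\le C\big(\sqrt{\beta\eta(\beta)}+\beta^{1/4}\eta^{3/4}\big).$$
Since $d/m\le\eta(\beta)\le\eta\le\beta$ and $\ln s\le3s^{1/3}$,
$$\eta=\eta(\beta)+\frac dm\ln\frac{\beta m}d\le4\eta(\beta)^{2/3}\beta^{1/3}.$$
Hence $\beta^{1/4}\eta^{3/4}\le C\sqrt{\beta\eta(\beta)}$. Finally, $\beta\eta(\beta)\le4\tau\eta(\tau)$. ∎

*Proof of Theorem 2.* For $g\in\operatorname{conv}(H_U)$, define $f_g(B,y)=yg(B)/\omega(B)$, with $f_g=0$ if $\omega(B)=0$. Theorem 1, applied to the rescaled sets $\Phi(B)/\omega(B)$, shows that any $n$ labeled bags $z_i$ satisfy
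$$\mathbb E\sup_g\sum_{i\le n}\sigma_if_g(z_i)\le C\sqrt n.$$
If $\mathcal C_1$ or $\mathcal C_2$ shatters these bags, the left side is at least $n\theta/4$. Both families therefore have dimension at most $C_2/\theta^2$, for a universal $C_2\ge1$.

For each integer $r\ge0$ with $d_r:=\lceil C_22^r\rceil\le m$, apply Lemma 6 with $\theta_r=2^{-r/2}$ and $t=\ln(10/\delta)+r$. The failure probabilities sum to less than $\delta$.

Given $g,\rho,W$, choose $r$ with $\kappa\le2^r<2\kappa$. Then $\theta_r\le\rho/W$, so $P_m(f_g<\theta_r)\le\tau$. Also $\mathcal E_D(g)\le P(f_g\le0)$. If $d_r\le m$, the theorem follows from $\kappa\le d_r\le C\kappa$ and $r\le2\kappa$. If $d_r>m$, then $\kappa/m\ge c$, and the asserted bound exceeds $1$ for large enough $C$. ∎

## Appendix C. Proof of Theorem 3

We first construct a short code in which every message bit is robustly visible in windows of all sizes.

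**Lemma 7.** *Let $k\ge100$ and $m\ge(\log_2k)^2$. There is a map $\chi:\{\pm1\}^m\to\{\pm1\}^N$ with $N\le Cm\ln\ln\ln k$ and the following property. For each $i\le m$ and each integer $1\le q\le\log_2k$, there is a window $J_{i,q}\subseteq[N]$ with $q/8\le|J_{i,q}|\le q$. Whenever $\sigma_i\ne\sigma_i'$, the words $\chi(\sigma)$ and $\chi(\sigma')$ differ on at least $1/8$ of this window.*

*Proof.* The codeword is a juxtaposition of several encodings. The first is $\sigma$ itself, which provides windows of size $1$ for $q<8$.

There is one further encoding for each $r\in\{1,2,4,8,\dots\}$ with $8r(2^r-1)\le\log_2k$. The number of such $r$ is $O(\ln\ln\ln k)$. Let $\mathbb F$ be the field with $s=2^r$ elements. The bivariate polynomials of total degree less than $s/2$ form a space of functions on $\mathbb F^2$ of dimension $\nu=\binom{s/2+1}2\ge s^2/8$. Fix $\nu$ points whose values can be prescribed freely and determine the polynomial.

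Read a block of $r\nu$ message bits as these $\nu$ values, and list the values of the polynomial on $\mathbb F^2$. Encode each value with a binary code of length $8r$ and relative distance at least $1/4$, which exists by the Gilbert–Varshamov bound. The encoded block has length $8rs^2\le64r\nu$. Since $r\nu\le(\log_2k)^2\le m$, padding the message and encoding all its blocks takes at most $128m$ coordinates.

Suppose that bit $i$ is stored at the point $a\in\mathbb F^2$ of its block. Take $j$ lines through $a$, with $1\le j\le s+1$, and remove $a$. The corresponding coordinates form a window of size $8r(s-1)j$. If two polynomials differ at $a$, their difference has at most $s/2-1$ zeros on each line. They therefore differ on at least half of the chosen points, and their encodings differ on at least $1/8$ of the window.

Given $q\ge8$, take the largest $r$ with $8r(2^r-1)\le q$. Then $q<16r(s^2-1)$, so some $j\le s+1$ gives a window size in $[q/2,q]$. ∎

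*Proof of Theorem 3.* If $B$ is dominated by $T$, the Sudakov–Fernique inequality gives $w(B)\le w(T)$. By (4) and (5), $\omega(B)\le C\omega(T)$. The upper bound now follows from Theorem 1.

The singleton bags $\{\operatorname{rad}(T)e_i\}$ show that $\mathfrak R_m(T)\ge\operatorname{rad}(T)/\sqrt m$. By (5), it remains to prove $\mathfrak R_m(T)\ge c\,w(T)/\sqrt N$ when $|T|\ge2$, with $N$ as in Lemma 7.

Take the tree of Fact 2, and fix $i$. For an internal node $v$, let $J_v=J_{i,\lfloor\log_2n_v\rfloor}$. Consider the unit vectors
$$|J_v|^{-1/2}\,\chi(\sigma')|_{J_v}\in\mathbb R^N\qquad(\sigma_i'=1),$$
extended by zero outside $J_v$. There are at most $2^{|J_v|}\le n_v$ of them. Label the edges from $v$ to its children by these vectors, using each at least once.

Along every path from the root to a leaf, $\sum_v\frac38s_v\sqrt{|J_v|}\ge\Gamma$, where $\Gamma=c\,w(T)$ does not depend on $i$. Choose weights $0\le\beta_v\le\frac38s_v$ from the root downward. Take each as large as possible, subject to the running sum of $\beta_v\sqrt{|J_v|}$ not exceeding $\Gamma$. Then every such path has
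$$\sum_v\beta_v\sqrt{|J_v|}=\Gamma.$$

Map each leaf to the sum, over the internal nodes $v$ of its path, of $\beta_v$ times the label of the edge leaving $v$. Let $B_i$ be the image. The part of this sum from node $v$ onward has norm at most $\frac38\cdot\frac43s_v=s_v/2$. Leaves that split at $v$ thus have images at distance at most $s_v$, so the map is 1-Lipschitz. Moreover, $\operatorname{rad}(B_i)\le s_{\rm root}/2\le\operatorname{rad}(T)$. Hence $B_i$ is dominated by $T$.

Given $\sigma$, take $u=\chi(\sigma)/\sqrt N$. If $\sigma_i=1$, each internal node has an outgoing label that agrees in sign with $\chi(\sigma)$ on $J_v$. Following these edges gives $h_u(B_i)\ge\Gamma/\sqrt N$. If $\sigma_i=-1$, every label at $v$ has inner product at most $\frac34\sqrt{|J_v|}$ with $\chi(\sigma)$, so $h_u(B_i)\le\frac34\Gamma/\sqrt N$. Averaging over $\sigma$ gives $\mathfrak R_S(H_U)\ge\Gamma/(8\sqrt N)$. ∎

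## Appendix D. Proof of Theorem 4

**Lemma 8.** *Let $X\sim\operatorname{Bin}(m,p)$ with $0<p\le1/2$, and let $0\le r\le\mu:=mp$. Then $\Pr[X\le r]\ge\exp(-10-8(\mu-r)^2/\mu)$.*

*Proof.* The law $\operatorname{Bin}(m,\lfloor r\rfloor/m)$ has integer mean, which is therefore a median. It gives probability at least $1/2$ to $[0,r]$. Its relative entropy with respect to the law of $X$ is at most $2(\mu-\lfloor r\rfloor)^2/\mu$. This is at most $4(\mu-r)^2/\mu+4$, because $(r-\lfloor r\rfloor)^2\le\mu$. By data processing, the same relative entropy is at least $\frac12\ln(1/\Pr[X\le r])-\ln2$. Rearranging proves the claim. ∎

*Proof of Theorem 4.* By scaling, assume $R=1$. Let $k_0$ be a large universal constant. Put $q=\lfloor\frac14\log_2k\rfloor$ if $k\ge k_0$, and $q=1$ otherwise. Let $b=\lfloor(16\rho)^{-2}\rfloor$ and $d=\lceil qb/2\rceil$, so that $c\kappa\le d\le\kappa$. With $\varphi(s)=s\ln(e/s)$, $x=d/m$ and $c_1=1/160$, define
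$$\epsilon=\tau+c_1\big(\sqrt{x\varphi(\tau)}+\varphi(x)\big),\qquad N=\lfloor1/(2\epsilon)\rfloor\le80m,\qquad M=qN+1.$$
Taking $c_0$ small makes $\epsilon$ smaller than any prescribed constant.

*A set system.* We need subsets $Z_1,\dots,Z_M$ of a ground set $\Omega$, each of size at most $k$, such that
$$|Z_E\cap Z_a|<\tfrac34|Z_E|\qquad\text{whenever }|E|\le q\text{ and }a\notin E. \tag{10}$$
Here $Z_E=\bigcap_{a\in E}Z_a$ and $Z_\emptyset=\Omega$. Since $M>q$, condition (10) makes all these $Z_E$ nonempty.

For $k<k_0$, take $\Omega=[M]$ and $Z_a=\{a\}$. For $k\ge k_0$, take independent uniform subsets of $\Omega=[k]$. Since $\frac12(e^{1/4}+e^{-3/4})<0.9$,
$$\mathbb E\exp\big(|Z_E\cap Z_a|-\tfrac34|Z_E|\big)\le\exp(-k2^{-q}/10).$$
So (10) fails with probability at most $(M+1)^{q+1}\exp(-k^{3/4}/10)$. This is less than $1$ for large $k_0$, because $\ln m\le\sqrt k$.

*Bags and classifiers.* Take orthonormal vectors $e^l_j$ for $l\in[b]$ and $j\in\Omega\cup\{0\}$. Define the bags
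$$B^l_a=\{(e^l_0+e^l_j)/\sqrt2:j\in Z_a\},$$
all with label $-1$. Given sets $E_l\subseteq[M]$ of size at most $q$, draw $j_l$ uniformly from $Z_{E_l}$ and put
$$u=(2b)^{-1/2}\sum_l\big(e^l_{j_l}-\tfrac78e^l_0\big)\in U.$$
Then $h_u(B_a^l)=(\mathbf 1[j_l\in Z_a]-7/8)/(2\sqrt b)$. By (10), the convex combination $g=\mathbb Eh_u$ is at least $\rho$ on the bags with $a\in E_l$, and at most $-\rho$ on the others. Thus $g$ misclassifies exactly the selected bags and has margin at least $\rho$ on the rest.

*The term involving $\kappa$.* For each $l$, divide the $M$ bags into $q$ groups of size $N$ and one spare bag. Give each grouped bag probability $\epsilon/d$. These probabilities sum to at most $1$, and the remaining mass goes to a spare bag.

The function $\varphi$ is increasing on $[0,1]$, and $\varphi(x)\le\sqrt{ex}$. Hence $\varphi(\epsilon)\ge\varphi(\tau)$ and $\varphi(\epsilon)\ge\varphi(c_1\varphi(x))\ge\frac{c_1}2x\ln^2(e/x)$. It follows that
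$$(\epsilon-\tau)^2\le(2c_1^2+4c_1)\,x\varphi(\epsilon)\le\tfrac1{16}x\epsilon\ln(1/\epsilon).$$
Call a bag *light* if it occurs at most $\tau m/d$ times in the sample. By Lemma 8, each grouped bag is light with probability at least $e^{-10}\sqrt\epsilon$. Multinomial counts are negatively associated, so a group has no light bag with probability at most $\exp(-Ne^{-10}\sqrt\epsilon)\le1/4$.

By Markov's inequality, with probability at least $1/2$ there are $d$ groups that contain a light bag. Select one light bag from each. The corresponding $g$ has $\mathcal E_\rho(g)\le\tau$ and $\mathcal E_D(g)=\epsilon$.

*The term involving $\delta$.* Let $x'=\ln(1/\delta)/m$ and $\epsilon'=\tau+c_1(\sqrt{\tau x'}+x')$. Then $(\epsilon'-\tau)^2\le2c_1x'\epsilon'$. Give one grouped bag probability $\epsilon'$, and put the remaining mass on a spare bag. By Lemma 8, the first bag occurs at most $\tau m$ times with probability at least $e^{-10}\delta^{1/10}\ge\delta$. Selecting only this bag gives $\mathcal E_\rho(g)\le\tau$ and $\mathcal E_D(g)=\epsilon'$.

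Use the first distribution if $\epsilon\ge\epsilon'$, and the second otherwise. Since $\max\{\epsilon,\epsilon'\}-\tau\ge c\,\Delta(\tau,\kappa,\ln(e/\delta))$, the theorem follows. ∎
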